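\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\slof}{\overline{|\nabla f|}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{Descent Curves from Nearly Linear Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonsmooth functions on metric spaces admit curves of near-steepest descent under mild assumptions. We give a short proof of this theorem of Drusvyatskiy, Ioffe, and Lewis: run the proximal point method with the penalty $k\,d^{1+1/k}$ and let $k$ tend to infinity. We also show by example that, for discontinuous functions, monotonicity along the curve has to be understood up to a null set of times.
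\end{abstract}

\section{Introduction}
How fast can a nonsmooth function $f$ be made to decrease along a curve of unit speed? At a single point the rate is bounded by the \emph{slope}
\[
|\nabla f|(x):=\limsup_{y\to x,\ y\neq x}\frac{(f(x)-f(y))^+}{d(x,y)}
\]
of De Giorgi, Marino, and Tosques \cite{DMT}. A \emph{near-steepest descent curve} achieves, at almost every time, at least the rate given by the lower-semicontinuous envelope $\slof$ of the slope. The main theorem of Drusvyatskiy, Ioffe, and Lewis \cite[Theorem 3.4]{DIL} asserts that such curves exist under a compactness assumption and a weak continuity assumption.

Several constructions of descent curves are known. One can minimize $f$ over small balls \cite{MST,WRB}, or minimize $f$ plus a multiple of the squared distance to the previous iterate \cite{DG,AGS}. To obtain the sharp rate of decrease, the standard proofs solve a whole family of problems inside each step, with varying radius or step size. In \cite[Chapter 3]{AGS} this is De Giorgi's variational interpolation, which rests on differentiating the optimal value with respect to the step size. Another approach minimizes a weighted functional over entire trajectories and analyzes its value function \cite{RSSS}; see also \cite{GQ}. The proof in \cite{DIL} projects onto successive sublevel sets. It relies on Ekeland's principle, an error bound, interpolation by geodesics, weak compactness of the speeds, and a Sard theorem.

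The proof given here needs none of these devices. It starts from the observation that any minimizer $y$ of $f+k\,d(x,\cdot)^p$ satisfies
\begin{equation}\label{eq:idea}
f(x)-f(y)\ \ge\ \frac1p\,|\nabla f|(y)\,d(x,y).
\end{equation}
For the customary exponent $p=2$ this is half of the required decrease, and variational interpolation serves to recover the other half. We instead take $p=1+1/k$. Since $p>1$, the iteration cannot stall. Since $k$ is large, the steps are short. Since $p\to1$, the loss in \eqref{eq:idea} vanishes. It remains only to sum \eqref{eq:idea} over the steps and apply Fatou's lemma.

The separate ingredients are classical. The slope estimate behind \eqref{eq:idea} is that of \cite[Lemma 3.1.3]{AGS}, and passing to the limit by compactness and Fatou's lemma follows the same chapter. Nonquadratic penalties appear in \cite{AGS,RMS}, and dissipations degenerating to linear growth are studied in \cite{MRS} in connection with rate-independent systems. What appears to be new is the use of a varying exponent in place of interpolation. The proof does not use the completeness and local convexity assumed in \cite{DIL}; that convexity is dispensable was already noted in \cite[Section 3]{STV}.

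One point in the statement needs correction. In the preprint \cite{DIL}, the composition of $f$ with the curve is claimed to be nonincreasing at \emph{all} times. We prove this when $f$ is continuous on its domain. In general it is false: under all the hypotheses of the theorem, it can fail for every nonconstant curve leaving a noncritical point. The correct general statement, which we prove, exempts a null set of times, as is customary \cite[Definition 1.3.2]{AGS}. Our numbering and this correction refer to the preprint, not to the revised journal version \cite{DILj}.

Section~\ref{sec:prelim} fixes notation and proves \eqref{eq:idea}. Section~\ref{sec:exist} contains the existence proof. Section~\ref{sec:null}, on which that proof does not depend, gives the counterexample.

\section{Preliminaries: Slopes and curves in metric spaces}\label{sec:prelim}
Let $(\X,d)$ be an arbitrary metric space and let $f\colon\X\to\overline{\R}$ be lower-semicontinuous (lsc). The domain of $f$ is the set where $f<+\infty$.

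\subsection{Slope and proximal steps}
The slope was defined above at points where $f$ is finite. It is taken to be zero at isolated points.

\begin{definition}[Limiting slope]
If $f(x)$ is finite, the \emph{limiting slope} $\slof(x)$ is the infimum of $\liminf_i|\nabla f|(x_i)$ over all sequences with $(x_i,f(x_i))\to(x,f(x))$. The point $x$ is \emph{lower-critical} if $\slof(x)=0$.
\end{definition}

The limiting slope is an lsc function of the pair $(x,f(x))$. In particular, it is Borel measurable along any continuous curve on which $f$ is finite. The following is the only estimate on slopes that we need.

\begin{lemma}[One proximal step]\label{lem:step}
Fix $k>0$, $p>1$, and points $x,y$ at which $f$ is finite, and put $\rho:=d(x,y)$. Suppose that $y$ is a local minimizer of $f+k\,d(x,\cdot)^p$ and that $f(y)+k\rho^p\le f(x)$. Then
\[
|\nabla f|(y)\le kp\,\rho^{p-1}\qquad\text{and}\qquad \rho\,|\nabla f|(y)\le p\,\big(f(x)-f(y)\big).
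\]
\end{lemma}
\begin{proof}
For $z$ near $y$, minimality and the triangle inequality give
\[
f(y)-f(z)\le k\big((\rho+d(y,z))^p-\rho^p\big).
\]
Dividing by $d(y,z)$ and letting $z\to y$ proves the first inequality. Multiplying it by $\rho$ and using $k\rho^p\le f(x)-f(y)$ proves the second.
\end{proof}

\subsection{Arclength and descent}
The \emph{metric derivative} of a curve $\gamma$ is $\|\dot\gamma(t)\|:=\lim_{s\to t}d(\gamma(s),\gamma(t))/|s-t|$, when the limit exists. We quote one textbook fact about curves \cite[Lemma 1.1.4]{AGS}.

\begin{theorem}[Parametrization by arclength]\label{thm:arc}
Let $u\colon[0,T]\to\X$ be $1$-Lipschitz, with length $L$. Then $u=\gamma\circ\sigma$, where $\sigma\colon[0,T]\to[0,L]$ is nondecreasing, $1$-Lipschitz, and onto, and $\gamma\colon[0,L]\to\X$ is $1$-Lipschitz with $\|\dot\gamma\|=1$ a.e.
\end{theorem}

\begin{definition}[Descent curves]\label{def:curves}
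Let $\gamma\colon[0,L]\to\X$ be a curve such that $f\circ\gamma$ agrees, at both endpoints and almost everywhere, with a nonincreasing function $\varphi\colon[0,L]\to\R$.
\begin{itemize}
\item[(a)] $\gamma$ is a \emph{near-steepest descent curve} if it is $1$-Lipschitz and $|\varphi'|\ge\slof\circ\gamma$ a.e.
\item[(b)] $\gamma$ is a \emph{curve of near-maximal slope} if it is absolutely continuous, with $\|\dot\gamma\|=\slof\circ\gamma$ and $\varphi'\le-(\slof\circ\gamma)^2$ a.e.
\end{itemize}
\end{definition}

When $\varphi=f\circ\gamma$ everywhere, these are Definitions 2.13 and 2.15 of \cite{DIL}.

\section{Existence of near-steepest descent curves}\label{sec:exist}
The continuity assumption of \cite{DIL} is the following.

\begin{definition}[Continuity on slope-bounded sets]
The function $f$ is \emph{continuous on slope-bounded sets} if $f(x_i)\to f(x)$ whenever $x_i$ converges to a point $x$ in the domain of $f$ and both $f(x_i)$ and $|\nabla f|(x_i)$ are bounded above.
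\end{definition}

At a lower-critical point the constant curve satisfies both parts of Definition~\ref{def:curves}, and this is the curve chosen in \cite{DIL}. Nothing more is possible there in general, since the point may be a strict local minimizer. The theorem therefore concerns the remaining points.

\begin{theorem}[Existence of near-steepest descent curves]\label{thm:main}
Let $f\colon\X\to\overline{\R}$ be an lsc function on a metric space. Assume that $f$ is continuous on slope-bounded sets and that every bounded closed subset of a sublevel set of $f$ is compact. Let $\bar x$ be a point with $f(\bar x)$ finite and $\slof(\bar x)>0$. Then there are a number $L>0$, a $1$-Lipschitz curve $\gamma\colon[0,L]\to\X$ with $\gamma(0)=\bar x$ along which $f$ is finite, and a set $G\subset[0,L]$ of full measure containing $0$ and $L$, with the following properties.
\begin{description}
\item[Decrease in value:] For every $s\in G$ and every $t\in[s,L]$,
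\begin{equation}\label{eq:main}
f(\gamma(t))+\int_s^t\slof(\gamma(\tau))\,d\tau\le f(\gamma(s)).
\end{equation}
In particular, $f\circ\gamma$ agrees on $G$ with a nonincreasing function $\varphi\colon[0,L]\to\R$.
\item[Near-steepest descent:] For a.e.\ $t\in[0,L]$,
\[
|\varphi'(t)|\ge\slof(\gamma(t))\qquad\text{and}\qquad|\nabla(f\circ\gamma)|(t)\ge\slof(\gamma(t)).
\]
\item[Regularity:] The function $\slof\circ\gamma$ is integrable, and $\|\dot\gamma\|=1$ a.e.
\end{description}
If $f$ is continuous on its domain, then one can take $G=[0,L]$ and $\varphi=f\circ\gamma$.
\end{theorem}

\begin{proof}
Fix $r$ with $0<r<\slof(\bar x)$. If $x\to\bar x$ with $f(x)\le f(\bar x)$, then $f(x)\to f(\bar x)$ by lower semicontinuity. Hence, for $T>0$ small enough, we have
\[
f\ge f(\bar x)-1\quad\text{and}\quad|\nabla f|\ge r\quad\text{on}\quad K:=\{x:\ d(x,\bar x)\le2T,\ f(x)\le f(\bar x)\}.
\]
The set $K$ is compact. For each integer $k>T^{-2}$, put $p_k:=1+1/k$ and $\eps_k:=k^{-1/2}<T$.

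\begin{claim}[Discrete descent]
There is a step function $u_k\colon[0,T]\to K$ with $u_k(0)=\bar x$ such that, whenever $0\le s\le t\le T$,
\begin{gather}
d(u_k(s),u_k(t))\le t-s+\eps_k,\label{eq:lip}\\
f(u_k(t))+\frac1{p_k}\int_{[s+\eps_k,\,t]}|\nabla f|(u_k(\tau))\,d\tau\le f(u_k(s)).\label{eq:disc}
\end{gather}
Here the interval of integration is empty if $t<s+\eps_k$.
\end{claim}
\begin{proof}
Write $p=p_k$. Starting from $x_0:=\bar x$, choose
\[
x_{i+1}\in\argmin_{x\in K}\ \big\{f(x)+k\,d(x_i,x)^p\big\},
\]
and set $\rho_i:=d(x_i,x_{i+1})$, $t_0:=0$, and $t_{i+1}:=t_i+\rho_i$. Comparison with $x=x_i$ gives
\[
k\rho_i^p\le f(x_i)-f(x_{i+1})\le1,
\]
so $\rho_i\le k^{-1/p}\le\eps_k$.

Suppose that $t_i\le T$. Then $d(x_{i+1},\bar x)\le t_{i+1}<2T$, so points $z\notin K$ near $x_{i+1}$ satisfy $f(z)>f(\bar x)\ge f(x_i)\ge f(x_{i+1})+k\rho_i^p$. Thus $x_{i+1}$ is a local minimizer of the penalized function on $\X$, and Lemma~\ref{lem:step} yields
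\begin{equation}\label{eq:one}
r\le kp\,\rho_i^{1/k}\qquad\text{and}\qquad\rho_i\,|\nabla f|(x_{i+1})\le p\,\big(f(x_i)-f(x_{i+1})\big).
\end{equation}
The first inequality bounds $\rho_i$ away from zero independently of $i$, so $t_i$ exceeds $T$ after finitely many steps. Define $u_k(0):=\bar x$ and $u_k:=x_{i+1}$ on $(t_i,t_{i+1}]\cap[0,T]$.

Given $s\le t$, let $i\le j$ be the least indices with $t_i\ge s$ and $t_j\ge t$. Then $u_k(s)=x_i$ and $u_k(t)=x_j$, while $t_i\le s+\eps_k$ and $t_j\le t+\eps_k$. Now \eqref{eq:lip} follows from $d(x_i,x_j)\le t_j-t_i$, and \eqref{eq:disc} follows by summing the second inequality of \eqref{eq:one} over the steps $i,\dots,j-1$.
\end{proof}

Since $K$ is compact, we may pass to a diagonal subsequence along which $u_k(t)$ converges for every rational $t\in[0,T]$. By \eqref{eq:lip}, the sequence $u_k(t)$ is then Cauchy for every $t$, and the pointwise limit $u\colon[0,T]\to K$ is $1$-Lipschitz. Define
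\[
m(t):=\liminf_{k\to\infty}|\nabla f|(u_k(t))\ge r\qquad\text{and}\qquad S:=\{0\}\cup\{s:\ m(s)<\infty\}.
\]

\begin{claim}[Descent in the limit]\label{cl:limit}
We have $\slof\circ u\le m$ on $[0,T]$, and
\begin{equation}\label{eq:limit}
f(u(t))+\int_s^t m(\tau)\,d\tau\le f(u(s))\qquad\text{for all }s\in S\text{ and }t\in[s,T].
\end{equation}
\end{claim}
\begin{proof}
If $m(s)<\infty$, choose a subsequence, depending on $s$, along which the slopes $|\nabla f|(u_k(s))$ are bounded and tend to $m(s)$. Continuity on slope-bounded sets gives $f(u_k(s))\to f(u(s))$ along this subsequence, and hence $\slof(u(s))\le m(s)$. This proves the first assertion.

Thus every $s\in S$ has a subsequence along which $f(u_k(s))\to f(u(s))$, the case $s=0$ being trivial. Take the lower limit in \eqref{eq:disc} along it. Lower semicontinuity handles the first term and Fatou's lemma the second, since along any subsequence the lower limit of $|\nabla f|(u_k(\tau))$ is at least $m(\tau)$. The result is \eqref{eq:limit}.
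\end{proof}

Taking $s=0$ and $t=T$ in \eqref{eq:limit} gives
\[
0<rT\le\int_0^Tm\le f(\bar x)-f(u(T))\le1.
\]
So $S$ has full measure and $u$ is not constant. Write $u=\gamma\circ\sigma$ as in Theorem~\ref{thm:arc}; then $L>0$. The set $G:=\sigma(S)\cup\{L\}$ has full measure, because $\sigma$ is onto and, being Lipschitz, maps null sets to null sets. A change of variables and the bound $0\le\sigma'\le1$ give
\[
\int_{\sigma(s)}^{\sigma(t)}\slof\circ\gamma=\int_s^t(\slof\circ u)\,\sigma'\le\int_s^tm.
\]
Hence $\slof\circ\gamma$ is integrable, and \eqref{eq:limit} implies \eqref{eq:main}.

The other assertions are read off from \eqref{eq:main}. The function $\varphi(t):=\inf\{f(\gamma(s)):s\in G,\ s\le t\}$ is nonincreasing and equals $f\circ\gamma$ on $G$. Almost every $s\in G$ is both a point of differentiability of $\varphi$ and a Lebesgue point of $\slof\circ\gamma$. At such an $s<L$, dividing \eqref{eq:main} by $t-s$ and letting $t\downarrow s$ within $G$ gives both descent inequalities. Finally, if $f$ is continuous on its domain, then \eqref{eq:main} extends from the dense set $G$ to every $s$.
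\end{proof}

As in \cite[Corollary 3.7]{DIL}, a change of time produces curves whose speed is the limiting slope.

\begin{corollary}[Existence of curves of near-maximal slope]
Let $f$ be as in Theorem~\ref{thm:main}. Then every point $\bar x$ with $f(\bar x)$ finite is the initial point of a curve of near-maximal slope $\omega$, defined on an interval of positive length. If $f$ is continuous on its domain, then $f\circ\omega$ is nonincreasing everywhere.
\end{corollary}
\begin{proof}
If $\bar x$ is lower-critical, take the constant curve. Otherwise take $\gamma$, $G$, $\varphi$ from the theorem and put $g:=\slof\circ\gamma$. By \eqref{eq:main} and lower semicontinuity, $f(\gamma(t))\to f(\bar x)$ as $t\downarrow0$. After replacing $L$ by a smaller positive element of $G$, we may therefore assume that $g$ is bounded away from zero. Since $g$ is finite a.e., the function $\theta(t):=\int_0^t1/g$ is Lipschitz and strictly increasing. Its inverse $\psi$ satisfies
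\[
\int_0^{\theta(t)}g\circ\psi=\int_0^tg\,\theta'=t=\psi(\theta(t)),
\]
so $\psi$ is absolutely continuous, with $\psi'=g\circ\psi$ a.e. Put $\omega:=\gamma\circ\psi$. Because $\theta$ maps null sets to null sets, $f\circ\omega$ agrees with $\varphi\circ\psi$ on the full-measure set $\theta(G)$, and the chain rule applies almost everywhere. It gives $\|\dot\omega\|=g\circ\psi$ and $(\varphi\circ\psi)'\le-(g\circ\psi)^2$, as required.
\end{proof}

\section{Necessity of the null set}\label{sec:null}
We now show that one cannot always take $G=[0,L]$ in Theorem~\ref{thm:main}, nor replace $\varphi'$ by the ordinary derivative of $f\circ\gamma$, however the curve is constructed.

\begin{proposition}[Failure of monotonicity]
There is a function $f\colon\R^3\to\R\cup\{+\infty\}$ satisfying the hypotheses of Theorem~\ref{thm:main} at $\bar x=0$ such that, for every nonconstant Lipschitz curve $\gamma$ starting at $0$, the composition $f\circ\gamma$ is neither nonincreasing nor differentiable almost everywhere.
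\end{proposition}
\begin{proof}
List the dyadic rationals of $(0,1)$ as $q_1,q_2,\dots$ in order of increasing denominator, so that the multiples of $2^{-j}$ have indices less than $2^j$. Define the \emph{trunk} $B_0:=[0,1]\times\{(0,0)\}$ and the \emph{branches}
\[
B_n:=\Big\{\Big(c,\ \frac{c-q_n}{n},\ \frac{c-q_n}{n^2}\Big):\ q_n\le c\le1\Big\},\qquad n\ge1.
\]
The branches are pairwise disjoint, and $B_n$ meets the trunk only at its \emph{root} $z_n:=(q_n,0,0)$. Since $B_n$ lies within distance $2/n$ of the trunk, the set $Q:=\bigcup_{n\ge0}B_n$ is compact and each $B_n\setminus\{z_n\}$ is open in $Q$. Let $\pi$ denote the first coordinate. Using the continuous increasing function $h(c):=c+\sum_{n\ge1}2^{-n}\sqrt[3]{c-q_n}$, define
\[
f(x):=\begin{cases}
-h(\pi(x))-n^{-1/2}&\text{if }x\in B_n\text{ with }n\ge1,\\
-h(\pi(x))&\text{if }x\in B_0\text{ is not a root},\\
+\infty&\text{if }x\notin Q.
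\end{cases}
\]

\emph{The hypotheses hold.} The branches are closed and $n^{-1/2}\to0$. Hence $f$ is lsc, its sublevel sets are compact, and its restriction to $Q$ is continuous except at the roots. Take $x\in Q$ with $c:=\pi(x)<1$, and move forward along its branch, or along the trunk if $x$ lies on no branch. Increasing $\pi$ by $\delta$ moves the point by at most $2\delta$ and lowers $f$ by at least $h(c+\delta)-h(c)$. Therefore
\[
|\nabla f|(x)\ge\frac12\Big(1+\frac{2^{-n}}{3}\,|c-q_n|^{-2/3}\Big)\qquad\text{for every }n\ge1,
\]
where the right side is $+\infty$ if $c=q_n$. It follows that $\slof(0)\ge1/2$ and that no sequence in $Q$ with bounded slopes converges to a root. So $f$ is continuous on slope-bounded sets.

\emph{Curves cannot bypass the trunk.} Let $\gamma$ be a nonconstant Lipschitz curve starting at $0$. If it leaves $Q$, then $f\circ\gamma=+\infty$ on an interval and we are done. So assume that it stays in $Q$, and put $Z:=\gamma^{-1}(B_0)$ and $\xi:=\pi\circ\gamma$. By connectedness, $\gamma$ maps any open interval disjoint from $Z$ into a single branch. An endpoint of that interval lying in $Z$ is then mapped to the root of that branch.

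We deduce that between two times $a<b$ in $Z$, the curve visits every trunk point between $\gamma(a)$ and $\gamma(b)$. Indeed, suppose by symmetry that $\xi(a)<c<\xi(b)$. Let $s$ be the last time in $Z\cap[a,b]$ with $\xi(s)\le c$, and let $t$ be the first time in $Z\cap[s,b]$ with $\xi(t)\ge c$. The interval $(s,t)$ misses $Z$, so $\gamma(s)=\gamma(t)$, and this point must be $(c,0,0)$.

\emph{Monotonicity fails.} The curve is nonconstant and can enter a branch only through its root, so $\xi(b)>0$ for some $b\in Z$. Choose $n$ with $q_n<\xi(b)$. The curve visits $z_n$ before time $b$, and later visits every point $(c,0,0)$ with $q_n<c<\xi(b)$. For nondyadic $c$ close to $q_n$ we have $f(c,0,0)=-h(c)>f(z_n)$.

\emph{Differentiability fails.} The set $\xi(Z)$ contains $[0,\xi(b)]$. The Lipschitz function $\xi$ maps null sets, as well as the set where $\xi'=0$, to null sets. Hence there is a set of positive measure of interior times $t\in Z$ at which $\xi(t)$ is nondyadic and $\xi'(t)$ exists and is nonzero. Fix such a $t$, along with an open interval $I\ni t$ and a constant $\kappa>0$ such that $|\xi(\tau)-\xi(t)|\ge\kappa|\tau-t|$ on $I$.

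Since $\gamma(t)$ is not a root, $Z$ accumulates at $t$ from both sides, so $\xi>\xi(t)$ somewhere in $Z\cap I$. Thus for all large $j$ there is a time $\tau_j\in Z\cap I$ at which $\xi(\tau_j)$ is the least multiple of $2^{-j}$ exceeding $\xi(t)$. Then
\[
0<|\tau_j-t|\le\kappa^{-1}2^{-j}\qquad\text{and}\qquad f(\gamma(t))-f(\gamma(\tau_j))\ge2^{-j/2},
\]
so $f\circ\gamma$ is not differentiable at $t$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, Basel, second edition, 2008.

\bibitem{DG}
E.~De Giorgi.
New problems on minimizing movements.
In \emph{Boundary Value Problems for Partial Differential Equations and Applications}, pages 81--98. Masson, Paris, 1993.

\bibitem{DMT}
E.~De Giorgi, A.~Marino, and M.~Tosques.
Problemi di evoluzione in spazi metrici e curve di massima pendenza.
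\emph{Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8)}, 68:180--187, 1980.

\bibitem{DIL}
D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis.
Curves of descent.
Preprint, arXiv:1212.1231.

\bibitem{DILj}
D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis.
Curves of descent.
\emph{SIAM J. Control Optim.}, 53(1):114--138, 2015.

\bibitem{GQ}
M.~Gobbino and F.~Quattrocchi.
On the elliptic regularization of maximal slope curves.
arXiv:2611.08377, 2026.

\bibitem{MST}
A.~Marino, C.~Saccon, and M.~Tosques.
Curves of maximal slope and parabolic variational inequalities on non-convex constraints.
\emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 16:281--330, 1989.

\bibitem{MRS}
A.~Mielke, R.~Rossi, and G.~Savar\'e.
Variational convergence of gradient flows and rate-independent evolutions in metric spaces.
arXiv:1207.2725, 2012.

\bibitem{RMS}
R.~Rossi, A.~Mielke, and G.~Savar\'e.
A metric approach to a class of doubly nonlinear evolution equations and applications.
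\emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)}, 7:97--169, 2008.

\bibitem{RSSS}
R.~Rossi, G.~Savar\'e, A.~Segatti, and U.~Stefanelli.
Weighted Energy-Dissipation principle for gradient flows in metric spaces.
arXiv:1801.04988, 2018.

\bibitem{STV}
D.~Salas, S.~Tapia-Garc\'ia, and F.~Venegas M.
The reach and limits of slope eikonal equations in compact spaces.
arXiv:2605.20486, 2026.

\bibitem{WRB}
L.~Weigand, T.~Roith, and M.~Burger.
Adversarial flows: A gradient flow characterization of adversarial attacks.
arXiv:2406.05376, 2024.

\end{thebibliography}
\end{document}
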